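# Nonconvex Homogeneous Optimization: the Complexity of Finding One Eigenvector of a Symmetric Tensor of Order Three

Claude

*Autonomous unpublished manuscript*

Every real symmetric tensor has a real Z-eigenvector, that is, a KKT-point of its form on the Euclidean unit sphere. We determine the complexity of finding any one of these points for tensors of order three, with a residual tolerance given in binary. The problem is complete for the class PPA ∩ PLS, already in even dimensions. When restricted to odd dimensions, it is complete for CLS = PPAD ∩ PLS. The proof constructs cubic forms all of whose approximate eigenvectors, including saddle points and those with eigenvalue zero, encode solutions of a prescribed search problem.

Keywords: Nonconvex optimization, homogeneous functions, KKT-points, tensor eigenvalues, local search, parity argument.

2020 Mathematics Subject Classification: 90C26, 90C60, 15A69, 68Q17.

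## 1. Introduction

This paper concerns the first-order optimality conditions of the problem

$$\min\{\mathcal A x^3:\ |x|=1,\ x\in\mathbb R^n\},\tag{1}$$

where $\mathcal A$ is a real symmetric tensor of order three and $|\cdot|$ is the Euclidean norm. They read

$$\mathcal A x^2=\lambda x,\qquad |x|=1.\tag{2}$$

The solutions of (2) are the Z-eigenpairs of Qi [22] and Lim [18]. They are also the simplest non-quadratic case of the L-eigenpairs of Flores-Bazán and Carrillo-Galvez [9, Section 5]. Those authors prove strong duality for (1), identify its value with the least L-eigenvalue, and close their analysis with a discussion of numerical methods.

Computing the least eigenvalue is NP-hard, and so is deciding whether a prescribed number is an eigenvalue [11, 20]. This leaves open the easier task addressed by local methods such as [15], which is to find *some* solution of (2). That task always has a solution, and for matrices it takes polynomial time.

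Let EIG be the problem of solving (2) up to a residual $\varepsilon$, where $\mathcal A$ and $\varepsilon$ are rational and written in binary. Our main result (Theorem 5.3) is the following.

- EIG is complete for PPA ∩ PLS, already when $n$ is restricted to be even.
- When $n$ is restricted to be odd, EIG is complete for CLS = PPAD ∩ PLS.

Here PLS [14] consists of the search problems that are solvable by descent, PPA of those solvable by a parity argument, and PPAD of those solvable by an oriented parity argument [21].

There are two classical reasons why (2) has a real solution. First, the minimum in (1) is attained. Second, a generic tensor has an odd number, $2^n-1$, of complex eigendirections [4]. The theorem says that every search problem which is solvable both by descent and by parity is a cubic eigenvector problem. The class PPA ∩ PLS was studied in [13, 17] through problems defined by circuits, whereas the input of EIG is a list of coefficients.

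**Earlier work.** Approximate KKT-points over a box are CLS-complete for general smooth objectives [7], for polynomials of degree five [3], and for quadratics [8]. See [16] for cubic regularization over a box, and [1] for unconstrained polynomials, where a critical point need not exist. Hollender and Zampetakis [12] proved PLS-completeness for stationary points of periodic functions given by algorithms. Goldberg and Hollender [10] proved PPAD-completeness for zeros of general vector fields on even-dimensional spheres.

These hardness results do not transfer directly to (2). The degree of a polynomial is usually lowered by adding variables, but on a sphere the new variables create new critical points, and any of them is an admissible answer. In addition, the Hessian of a cubic form is odd, so it cannot stay positive definite on a block of variables along a path from $x$ to $-x$.

Our construction accepts the additional critical points and makes each of them hard to find. This produces a cubic form whose only accessible eigenvectors lie near one great circle (Lemma 5.1). A parity problem is then placed along that circle.

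Several ingredients are borrowed.

- Lemma 3.2 is an algebraic counterpart, on a circle times a cube, of the periodic construction in [12].
- The use of local search to give a potential to a fixed point problem comes from [7]. We implement it by rapid oscillations in the spirit of [19].
- Hierarchical penalties for circuits appear in [3, 8].
- The averaging in Lemma 3.3 is from [6].
- The passage from a sum of squares to a cubic form is used in [20].

Section 2 fixes the notation and recalls the results we quote. Section 3 constructs two periodic functions that encode local search and parity. Section 4 converts them into polynomials of low degree. Section 5 builds the cubic forms and proves the main theorem.

## 2. Some notation, basic definitions and preliminaries

We identify $\mathbb C^N$ with $\mathbb R^{2N}$, with real scalar product $\langle\cdot,\cdot\rangle$, and regard gradients of real functions as complex vectors. We write $w\cdot w'=\sum w_jw'_j$, without conjugation. Points of the unit circle $\mathbb T$ are written $z=e^{i\theta}=z_1+iz_2$. The gradient along a unit sphere is denoted by $\nabla_S$.

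Let $f(x)=\mathcal Ax^3$. A vector $x\ne0$ is an *$\varepsilon$-eigenvector* if $|\nabla_Sf(x/|x|)|\le\varepsilon$, that is,

$$\big|\,|x|^2\nabla f(x)-3f(x)x\,\big|\le\varepsilon|x|^4 .$$

Problem EIG asks for a rational $\varepsilon$-eigenvector.

A point $x$ of a box is a *$\gamma$-KKT-point* of $F$ if, for every $i$, one has $\partial_iF(x)\le\gamma$ unless $x_i$ is within $\gamma$ of its lower bound, and $\partial_iF(x)\ge-\gamma$ unless $x_i$ is within $\gamma$ of its upper bound.

We use the following results.

**(P1)** Given a graph with integer weights, finding a cut that cannot be improved by moving one vertex is PLS-complete [23].

**(P2)** Suppose a Boolean circuit labels a square grid, whose side is given in binary, by $\pm1,\pm i$, with opposite labels at antipodal boundary points. Finding a cell with two opposite labels is PPA-complete [2].

**(P3)** CLS = PPAD ∩ PLS [7]. Finding a $\gamma$-KKT-point of a rational quadratic on a cube, with $\gamma$ in binary, is CLS-complete [8].

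**(P4)** For polynomially computable and polynomially continuous tangent fields on even-dimensional spheres, finding an approximate zero is in PPAD. The dimension may be part of the input [10, Theorem 4].

Fix an instance $I$ consisting of an instance of (P1) and an instance of (P2). A solution of $I$ is a solution of either one. Every problem in PPA ∩ PLS reduces to this problem.

**Constants.** A *constant* is a positive rational number that the reduction computes in polynomial time. It may be exponentially large or small. The symbol $O(\cdot)$ refers to such constants. Parameters are chosen successively, and the bounds used to choose a parameter depend only on the data fixed before it. In each proof, $\varepsilon$ is the residual tolerance and is chosen last. Our inductions have polynomially many steps, each of which multiplies the error by a fixed constant, so they again produce constants.

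**Circuits.** A *circuit* is a straight-line program using addition, multiplication and rational numbers, whose intermediate values are bounded by a constant on its domain. Its first and second derivatives are then $O(1)$.

**Definition 2.1.** A point *decodes* if a solution of $I$ can be recovered in polynomial time from an approximation of it with polynomially many bits. A function on a manifold is *hard* if there is a constant $\gamma$ such that every point where its gradient has norm at most $\gamma$ decodes.

The recovery procedures will be explicit: they normalize, divide by quantities bounded below by constants, and round. Since solutions of $I$ can be checked, a procedure may try every case that occurs in a proof.

## 3. Periodic functions encoding local search and parity

### 3.1. Local search

**Lemma 3.1.** *One can construct a circuit $U$ on a cube $[0,1]^d$, with $U(0)=-2$, and a constant $\gamma$ such that every $\gamma$-KKT-point $x$ with $U(x)\le1$ decodes.*

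**Proof.** Let $p$ be the multilinear extension of minus the cut weight. For a vertex $v$ of the cube that is not locally optimal, let $i(v)$ be the first coordinate whose change decreases $p$. Call the corresponding edge of the cube *admissible*. Along it, $p$ decreases by at least $1$.

Admissibility of an edge in direction $i$ is a Boolean function of the other coordinates. Replacing NOT by $1-s$ and AND by $st$ gives a circuit $N_i$ with values in $[0,1]$ that does not depend on $x_i$. It equals $0$ on admissible edges in direction $i$, and $1$ on the other edges in that direction. Let $L$ bound the partial derivatives of all $N_i$. Put $y_i=x_i(1-x_i)$ and

$$\Pi=\sum_iy_iN_i+(2L+2)\sum_{i<j}y_iy_j,\qquad U=p-p(0)-2+\Lambda\Pi ,$$

with $\Lambda$ large. Then take $\gamma$ small.

Let $x$ be as in the statement, and move each coordinate that is within $\gamma$ of a bound to that bound. Now $U(x)\le2$, and the usual KKT inequalities hold with error at most $1/2$. In particular, $\Pi(x)=O(1/\Lambda)$. Let $v$ be a nearest vertex, let $t_j=|x_j-v_j|$, and let $D_j$ be the derivative in the direction of increasing $t_j$. Since $y_iy_j=O(1/\Lambda)$ for $i\ne j$, at most one $t_j$ exceeds $1/4$.

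Suppose that $0<t_j\le1/4$. Then

$$\tfrac12\ge D_jU\ge D_jp+\Lambda\Big(\tfrac12N_j+\sum_{l\ne j}y_l\Big).$$

Hence $N_j(x)$ and all $t_l$ with $l\ne j$ are $O(1/\Lambda)$, and $D_jp(x)\le1/2$. Neither $N_j$ nor $D_jp$ depends on $x_j$. Therefore $N_j(v)=0$ and $D_jp(v)<1$, which means that $j=i(v)$. The same argument applied to $l\ne j$ shows that $t_l=0$.

In every case, then, $x$ lies on an edge. If $x$ is not a vertex, this edge is admissible, either by the preceding paragraph or because $t_j>1/4$ and $y_jN_j=O(1/\Lambda)$. But $\Pi$ vanishes on an admissible edge, so $|D_jU|\ge1$, a contradiction. Thus $x=v$. Finally, $v$ is locally optimal, since otherwise $D_{i(v)}U(v)\le-1$. □

The next function is periodic in $\theta$, yet it increases with $\theta$ at every KKT-point that does not reveal a solution.

**Lemma 3.2.** *One can construct a circuit $F(z,x)$ on $\{|z|\le2\}\times[0,1]^d$ and a constant $\gamma$ with the following property. If $z\in\mathbb T$ and $x$ is a $\gamma$-KKT-point of $F(z,\cdot)$, then $x$ decodes or $\partial_\theta F(z,x)\ge\gamma$.*

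**Proof.** Let $B(x)=-1+L'\sum x_i$, with $L'\ge1$ so large that $B-U\ge1$ on the cube. Take a constant $C\ge1+2\max(B-U)$, and put $\kappa=1/(4C)$. For $\alpha,\beta\in[0,1]$, set

$$W_\alpha=U+\alpha(B-U),\qquad F=(\kappa+\beta)W_\alpha-\alpha/4 .$$

Then $\partial_\alpha F\ge1/4$ if $\beta\ge1/2$, and $\partial_\alpha F\le-\kappa$ if $\beta\le\kappa$.

Let $x$ be a sufficiently accurate KKT-point of $F$, hence of $W_\alpha$, that does not decode. If $\alpha$ is close to $0$, Lemma 3.1 gives $\partial_\beta F=W_\alpha\ge U>1$. If $\alpha$ is close to $1$, all partial derivatives of $W_\alpha$ exceed $1/2$. Then $x$ is close to $0$, and $\partial_\beta F\le-1/2$.

Define

$$\sigma(t)=c_k\int_{-1}^t(1-r^2)^k\,dr,\qquad \sigma(1)=1,\tag{3}$$

so that $1/2\le c_k\le k+1$. Substitute $\alpha=\sigma(z_2)$ and $\beta=\sigma(z_1)$. On $\mathbb T$ we get

$$c_k^{-1}\partial_\theta F=z_1^{2k+1}\partial_\alpha F-z_2^{2k+1}\partial_\beta F .$$

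For $1/4\le|t|\le1$, the value $\sigma(t)$ tends to $0$ or $1$ exponentially fast in $k$. Thus, for a suitable polynomially bounded $k$, the term containing $z_j$ is at least $\kappa|z_j|^{2k+1}$ whenever $|z_j|\ge1/4$. Otherwise it is $O(16^{-k})$. Since one of $|z_1|,|z_2|$ is at least $2^{-1/2}$, the sum is at least $\kappa2^{-k-1}$ for large $k$. □

### 3.2. Parity

Let $E$ be a circuit, and let $x,x'$ range over the same box. We call

$$R=E(z,x)\qquad\text{and}\qquad R=E(z,x,x')-E(-z,x',x)$$

a *one-sided* and a *two-sided* function, respectively. A point is *$\gamma$-stationary* if $|\partial_\theta R|\le\gamma$, if $x$ is a $\gamma$-KKT-point of $R$, and, in the second case, if $x'$ is a $\gamma$-KKT-point of $-R$. We call $R$ *hard* if its $\gamma$-stationary points decode for some constant $\gamma$. Lemma 3.2 provides a hard one-sided function.

**Lemma 3.3.** *Let $V$ be Lipschitz, with a known constant, on a fixed neighborhood of $\mathbb T\times[-5,5]^2$, and computable in polynomial time at rational points. For every constant $\kappa$, one can construct a circuit $A$ on $\mathbb T\times[-5,5]^2$ with values in $[\kappa,1+\kappa]$, such that $A\ge1/2$ where $V\ge1/4$, and $A\le2\kappa$ where $V\le-1/4$.*

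**Proof.** Rescale the domain into $[1/4,3/4]^4$. Choose a mesh $2^{-k}$ such that $V$ varies by less than $1/4$ within three mesh widths, in each coordinate, of any point of the domain. A Boolean circuit can read $k$ binary digits of each coordinate and decide whether $V>0$ at the resulting grid point. Replace its gates by polynomials as in Lemma 3.1.

The map $\psi(t)=(3t-t^3)/2$ preserves $[-1,1]$. A polynomially long iterate $\psi^{\circ r}$ approximates the sign of $t$ with exponential accuracy for $|t|\ge2^{-k}/100$. Put $\chi=(1+\psi^{\circ r})/2$ and

$$b_l=\chi\Big(t-\sum_{j<l}2^{-j}b_j-2^{-l}\Big).$$

These numbers always lie in $[0,1]$. They approximate the digits of $t$ whenever $t$ is at distance at least $2^{-k}/50$ from the grid.

Evaluate the resulting circuit at the twenty translates of the input by $j2^{-k}(1,1,1,1)/20$, $0\le j<20$. At most four translates violate the distance condition. The average $m$ of the outputs is therefore at least $3/4$ where $V\ge1/4$, and at most $1/4$ where $V\le-1/4$. Take $A=\kappa+\sigma(2m-1)$, with $\sigma$ as in (3) and a large exponent. □

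**Proposition 3.4.** *One can construct a hard two-sided function.*

**Proof.** Interpolate the labels of (P2) bilinearly. This gives a map $G:[-1,1]^2\to\mathbb C$ that is odd on the boundary and satisfies $|G|\le1$. In a cell without opposite labels one has $|G|\ge2^{-1/2}$, so points with $|G|\le1/2$ decode. We may assume that $|G(0)|>1/2$.

Let $[\,\cdot\,]$ denote coordinatewise projection onto $[-1,1]$. For $z$ near $\mathbb T$, the point $[2z]$ is on the boundary of the square. Define

$$g(z,t)=G\big((1-[t])[2z]\big)/G(0)\quad(t\ge0),\qquad g(z,t)=-g(-z,-t)\quad(t\le0).$$

The two definitions agree at $t=0$. Moreover, $|g|\le2$, and $g=\pm1$ for $\pm t\ge1$. For $u,u'\in[-5,5]$ and $t=(u-u')/2$, put

$$V_0(z,u,u')=\operatorname{Im}g(z,t),\qquad V_1(z,u,u')=u+\operatorname{Re}g(z,t)-[t].$$

Then $|V_1-u|\le3$ and $V_0(-z,u',u)=-V_0(z,u,u')$. We claim that a point decodes if

$$|V_0(z,u,u')|,\quad |V_1(z,u,u')|,\quad |V_1(-z,u',u)|\ \le\ 1/4.\tag{4}$$

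Indeed, half the difference of the two values of $V_1$ is $\operatorname{Re}g+t-[t]$, which equals $t$ when $|t|\ge1$. Hence $|t|<1$ and $|g|<1/2$.

Take $F$ and $\gamma$ from Lemma 3.2, and choose $\kappa$ with $2\kappa\sup|\partial_\theta F|\le\gamma/8$. Let $A_0,A_+,A_-$ be given by Lemma 3.3 for $V_0,V_1,-V_1$. For a large power of two $\omega$, and for $x=(u,x^0,x^+,x^-)$, set

$$E(z,x,x')=\omega^{-1}\big(A_0F(z^\omega,x^0)+A_+F(e^{i\omega u},x^+)+A_-F(e^{-i\omega u},x^-)\big).$$

The coefficients are evaluated at $(z,u,u')$.

Consider an $\varepsilon$-stationary point of the associated function $R$. The coefficients are at least $\kappa$, so each of the six cube variables is a $\gamma$-KKT-point of its copy of $F$. Unless one of them decodes, each copy has derivative at least $\gamma$ with respect to its phase.

If $V_1(z,u,u')\ge1/4$, it follows that

$$\partial_uR\ge\gamma/2-\gamma/8-O(1/\omega)\ge\gamma/4 .$$

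Stationarity then puts $u$ near $-5$, where $V_1<0$, a contradiction. The case $V_1\le-1/4$ is symmetric, and the same reasoning applies to $u'$ and $-R$. Likewise, $|V_0|\ge1/4$ would imply $|\partial_\theta R|\ge\gamma/4$. Hence (4) holds.

It remains to make $E$ a circuit. Replace $e^{\pm iu}$ by Taylor polynomials and compute the $\omega$-th powers by repeated squaring. A polynomially bounded Taylor degree keeps the intermediate values bounded and changes the gradient of $R$ by less than $\varepsilon/2$. □

## 4. Polynomials of low degree

### 4.1. A quartic normal form

Consider polynomials in $z\in\mathbb T$ and $a,b\in\mathbb C^N$ of the forms

$$R(z,a)=|a|^4+p(z,a),\tag{5}$$

$$R(z,a,b)=|a|^4+p(z,a)-|b|^4-p(-z,b)+B(a,b).\tag{6}$$

Here $B$ is real-bilinear and antisymmetric, and

$$p(z,a)=p_3(a)+p_2(a)+p_1(a)+p_*(z,a),$$

where $p_j$ is a real form of degree $j$ and $p_*$ is real-bilinear. We require $p_3$ to be a linear combination of terms $\operatorname{Re}(a_ia_j\bar a_l)$ with $i,j,l$ not all equal.

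**Proposition 4.1.** *From a hard one-sided (resp. two-sided) function one can construct a hard polynomial (5) (resp. (6)), in any dimension $N$ above a polynomial bound. Its restriction to real vectors is also hard. If the given function does not depend on $z$, then $p_*=0$.*

**Proof.** We treat the two-sided case. For the other case, delete the second side. All boxes may be assumed symmetric about the origin. Each of the following steps produces a function

$$P(z,y)-P(-z,y')+B(y,y'),\tag{7}$$

where $P$ has degree at most four, has no cubic monomial $y_j^3$, and contains $z$ only in bilinear terms.

*Step 1: removing the circuit.* Introduce variables $g_1,\dots,g_T$ for the nodes of $E$, with inputs first and the output last. They range over an interval twice as large as one containing all node values. Let $r_j=g_j-G_j$, where $G_j$ is either the corresponding input or the operation of node $j$ applied to earlier variables. Replace $E$ by

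$$\widetilde E=g_T+\sum_j\Lambda_jr_j^2 ,$$

where $\Lambda_j=\Lambda^{T+1}$ for inputs and $\Lambda_j=\Lambda^{T+1-j}$ otherwise. Each side has its own variables $g$.

We have $\partial_{g_j}\widetilde E=2\Lambda_j\big(r_j+O(1/\Lambda)\big)$. By forward induction, at an $\varepsilon$-KKT-point each $g_j$ is within $O(1/\Lambda+\varepsilon)$ of its true value. In particular it is interior. Hence the numbers $\pi_j=-2\Lambda_jr_j$ satisfy

$$\pi_j=\mathbf 1_{\{j=T\}}+\sum_{l>j}\pi_l\,\partial_{g_j}G_l+O(\varepsilon).$$

This is the chain rule for $E$, and the derivatives of $\widetilde E$ with respect to its inputs are the corresponding $\pi_j$. By backward induction they differ from those of $E$ by $O(1/\Lambda+\varepsilon)$. So hardness is preserved for large $\Lambda$.

The terms quadratic in $z$ sum to a constant on $\mathbb T$. After discarding constants, collecting terms and rescaling, we have a hard function (7) on cubes centered at the origin, with side $[-1,1]$. Call it $R$.

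*Step 2: removing the bounds.* For each variable $t_0=y_i$, introduce new variables $t_1,\dots,t_k$ and the polynomial

$$W=\sum_{j=0}^kr_j^2,\qquad r_j=t_j^2-t_{j+1},\qquad t_{k+1}:=0 .$$

Divide $R$ by a new large number $\Lambda$, and add all these polynomials to $P$. Given a small target tolerance $\gamma$, we choose $\Lambda$, then $k$, then $\varepsilon$. Consider an unconstrained point with gradient at most $\varepsilon$.

Let $\tau$ be the largest modulus of a variable on either side. The equation of that variable gives

$$4\tau^3\le6\tau^2+2\tau+O\big((1+\tau)^3/\Lambda\big)+\varepsilon ,$$

so $\tau\le3$. The equations of a chain on the first side are

$$r_{j-1}=2t_jr_j+O(\varepsilon)\quad(1\le j\le k),\qquad \partial_{y_i}R=-4\Lambda t_0r_0+O(\varepsilon).\tag{8}$$

On the second side, replace $R$ by $-R$. Since $r_k\ge0$ and $t_j(1+2r_j)=t_{j-1}^2+O(\varepsilon)$, backward induction gives $r_j\ge-O(\varepsilon)$ for all $j$, and $t_j\ge-O(\varepsilon)$ for $j\ge1$.

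If $|t_0|\le1-\gamma$, it follows that $|t_j|\le(1-\gamma)^{2^j}+O(\varepsilon)$. By (8),

$$|r_0|\le2^k(1-\gamma)^{2^k}+O(\varepsilon).$$

A polynomially bounded $k$ then gives $|\partial_{y_i}R|\le\gamma$. If $|t_0|>1-\gamma$, the sign of $r_0$ gives the KKT inequality at the corresponding bound.

We also claim that $|t_0|\le1+\gamma$. Otherwise (8) gives $r_0\le\gamma/2$ for large $\Lambda$. Inductively, $t_j\ge1+\gamma$ and $r_j\le\gamma/2$ for all $j\le k$, which contradicts $t_{k+1}=0$. Thus projection onto the cubes yields an $O(\gamma)$-stationary point of $R$.

The new function is therefore hard on the whole space. Its quartic part $P_4$ is a small perturbation of the sum of the fourth powers of all variables, so $P_4(u)\ge c|u|^4$ for a constant $c$.

*Step 3: normalizing the quartic part.* Multiply the function by a small constant. Then

$$|u|^4-P_4(u)=Q(u\otimes u)$$

for a rational quadratic form $Q$ with eigenvalues in $[1/2,2]$. For small $t$, replace $B$ by $t^2B$ and $P$ by

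$$t^4P(z,u/t)+Q(v-u\otimes u)+2|u|^2|v|^2+|v|^4 .$$

The quartic part is now $(|u|^2+|v|^2)^2$. With $u=tU$ and $v=t^2V$, the polynomial equals $t^4$ times

$$P(z,U)+Q(V-U\otimes U)+2t^2|U|^2|V|^2+t^4|V|^4 .$$

At an approximate critical point, apply $U\cdot\partial_U+2V\cdot\partial_V$ on each side and add, reversing the sign on the second side. This bounds the sum over both sides of $P_4(U)+Q(V-U\otimes U)$ by the corresponding sum of $O((1+|U|)^3+|V|)$. Thus $U$ and $V$ are bounded independently of $t$. The $V$-equations give $V-U\otimes U=O(t^2)$, and the other equations show that the previous function has gradient $O(t^2)$. Hardness is preserved.

To increase the dimension, adjoin variables $\eta$, replace $|y|^4$ by $(|y|^2+|\eta|^2)^2$, and add $|\eta|^2$. Their equations give $(1+|y|^2)|\eta|=O(\varepsilon)$, so hardness is again preserved.

*Step 4: passing to complex variables.* Replace $|y|^4$ by $|a|^4$ and each $y_iy_jy_l$ by $\operatorname{Re}(a_ia_j\bar a_l)$. Evaluate the other terms at real parts, and add $\Lambda|\operatorname{Im}a|^2$ to $P$ for a new large $\Lambda$. The radial derivative on the side of larger norm bounds all approximate critical points independently of $\Lambda$. Their imaginary parts are then $O(1/\Lambda)$. Their real parts are approximate critical points of the function from Step 3, which is also the restriction to real vectors. □

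Write $y=a$ in (5) and $y=(a,b)$ in (6). The gradient of the quartic part has norm at least $|y|^3$. Consequently, for a sufficiently small constant $\gamma$, the inequalities

$$|\nabla_yR|\le\gamma(1+|y|)^3,\qquad|\partial_\theta R|\le\gamma(1+|y|)^4\tag{9}$$

force $y=O(1)$ and imply that the point decodes.

For $p$ as in (5), the identity

$$\widetilde p(\sigma,\sigma a)=|\sigma|^4\,p(\sigma/\bar\sigma,a)\tag{10}$$

defines a real quartic form $\widetilde p$ on $\mathbb C\times\mathbb C^N$. Indeed, the monomials $a_ia_j\bar a_l$, $za_j$ and $\bar za_j$ become $\bar\sigma X_iX_j\bar X_l$, $\sigma^2\bar\sigma X_j$ and $\bar\sigma^3X_j$. The monomials of $p_1$ and $p_2$ also become polynomials.

### 4.2. Quartic forms on spheres

The bound on the number of products in the next statement will keep the later choice of dimensions from being circular.

**Proposition 4.2.** *There are polynomially bounded integers $M_0,J_0$ with the following property. For every $M\ge M_0$ one can construct, in time polynomial in $M$ and the length of $I$, a real quartic form $H$ on $\mathbb C^M$ that is hard on the unit sphere and is a sum of at most $J_0$ products of two quadratic forms.*

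**Proof.** Fix a hard polynomial (5) and put $M_0=3N$. Split $\{1,\dots,M\}$ into consecutive blocks $B_1,B_2,B_3$ of sizes $N,N,M-2N$. Block subscripts are cyclic. Let $B_b^0$ consist of the first $N$ indices of $B_b$, and let $X_b$ be the corresponding part of $x$.

For a small $\nu$, put $c_i=b+\nu i$ when $i\in B_b$. Set $a_{ij}=a_{ji}=c_i$ if $i\in B_b$ and $j\in B^0_{b+1}$. For all other pairs, set $a_{ij}=(c_i+c_j)/2$. With $(d_1,d_2,d_3)=(1,1,-2)$, define

$$H=\sum_{i,j}a_{ij}|x_i|^2|x_j|^2+E,\qquad E=\sum_{b=1}^3d_b\,\widetilde p(\sigma_b,X_{b+1}),\qquad\sigma_b=s\sum_{i\in B_b}x_i .$$

The first sum equals

$$|x|^2\sum_ic_i|x_i|^2+\sum_b\ \sum_{i\in B_b,\ j\in B^0_{b+1}}(c_i-c_j)|x_i|^2|x_j|^2,$$

which is a sum of seven products. The number of products in $E$ depends only on $N$. This gives $J_0$.

After $\nu$ we choose a large $D$, then a small $s$, and $\varepsilon=s^5$. Let $|x|=1$ and $|\nabla_SH(x)|\le\varepsilon$. With $L_j=\sum_la_{jl}|x_l|^2$, there is a real $\lambda$ such that

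$$4L_jx_j+\nabla_jE=\lambda x_j+O(\varepsilon).\tag{11}$$

*The point is near a coordinate circle.* One of the $M$ intervals $(D^{-k-1},D^{-k}]$, $1\le k\le M$, contains no $|x_j|$. Let $\tau$ be its right endpoint, and let $i,j$ be the least and the greatest index with modulus above $\tau$.

Suppose that $i<j$. Since $a_{il}\le c_l\le a_{jl}$ for $i\le l\le j$, we have

$$L_j-L_i\ge\nu\tau^2-3M\tau^2/D^2\ge\nu\tau^2/2 .$$

On the other hand, (11) gives $|x_i||x_j||L_j-L_i|=O(s)$, which is impossible for small $s$. Thus only one coordinate $x_i$ exceeds $D^{-2}$ in modulus.

Rescale so that $|x_i|=1$, and let $i\in B_b$. Put $X=X_{b+1}$ and $\rho=s+|X|$. Let $w$ consist of all remaining coordinates other than $x_i$. Eliminating $\lambda$ gives

$$4(L_j-L_i)x_j+\nabla_jE-\langle x_i,\nabla_iE\rangle x_j=O(\varepsilon).\tag{12}$$

*The coordinates $w$ are negligible.* For these coordinates, $|L_j-L_i|\ge\nu/4$. The monomials of $E$ that are linear in $s$ have degree at most two in $x_i$, by the condition on $p_3$. Hence $\nabla E=O(s^2+s|X|+s|w|)$, and (12) gives $w=O(s\rho)$. It follows that

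$$|\sigma_b|=s(1+O(s\rho)),\qquad\sigma_{b+1},\,X_{b+2}=O(s\rho),\qquad\sigma_{b+2}=O(s^2\rho).$$

*The coordinates $X$ decode.* For $j\in B^0_{b+1}$,

$$\big|L_j-L_i-d_b|X|^2\big|\le\nu M|X|^2+O(s^2\rho^2).$$

Also, $\nabla_iE=O(s\rho^3+s^2\rho)$ and $\nabla_XE=d_b\nabla_X\widetilde p(\sigma_b,X)+O(s\rho^3)$. Put $a=X/\sigma_b$ and $z=\sigma_b/\bar\sigma_b$. Dividing (12) by $|\sigma_b|^3$ yields

$$|\nabla_aR(z,a)|\le(4\nu M+O(s))(1+|a|)^3 .$$

Finally, the derivative of $H$ along $x\mapsto e^{i\psi}x$ is $O(\varepsilon)$. Only the terms coming from $p_*$ contribute to it. The term with index $b$ contributes $2d_b|\sigma_b|^4\partial_\theta R(z,a)$, and the other two contribute $O(s^4\rho^4+s^6)$. Thus $|\partial_\theta R|\le O(s)(1+|a|)^4$. For small $\nu$ and $s$, (9) holds. □

For odd $q$, write $w=(w_0,w')\in\mathbb C\times\mathbb C^{q-1}$, and consider the manifolds

$$\mathcal T=\{e^{i\psi}u:\ u\in S^{q-1},\ \psi\in\mathbb R\},\qquad\mathcal Z=\{(\pm1,iu)/\sqrt2:\ u\in S^{q-2}\}.$$

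**Corollary 4.3.** *For every odd $q$ above a polynomial bound, one can construct a real quartic form $K$ on $\mathbb C^q$ that is hard on both $\mathcal T$ and $\mathcal Z$.*

**Proof.** Take $H$ on $\mathbb R^{q-1}$ from Proposition 4.2, and a hard polynomial (5) in dimension $q-1$. For small $\eta$, and then small $s$, put

$$K(w)=|w'|^4+\eta\big(H(\operatorname{Re}w')+H(\operatorname{Im}w')\big)+\widetilde p(sw_0,w').$$

On $\mathcal Z$ this equals $1/4+\eta H(u)/4$ up to $O(s)$ in the $C^1$ norm, so it is hard. On $\mathcal T$, with $u=(u_0,u')$, it equals

$$|u'|^4+\eta(\cos^4\psi+\sin^4\psi)H(u')+\widetilde p(se^{i\psi}u_0,e^{i\psi}u').$$

At an approximate critical point with $u'\ne0$, the derivatives along rotations of $u'$ give

$$\eta|u'|^3\,|\nabla_SH(u'/|u'|)|=O\big(s(s+|u'|)^2\big).$$

Hence the point decodes unless $u'=O(s)$. In that region we may assume that $u_0=1+O(s^2)$. In the coordinates $(\psi,y)$ with $y=u'/s$, we then have

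$$s^{-4}K=R(e^{2i\psi},y)+\eta(\cos^4\psi+\sin^4\psi)H(y)+O(s^2)$$

in the $C^1$ norm. Thus (9) holds for the real restriction of $R$. □

### 4.3. An odd polynomial along a circle

The following functions are those that a cubic form will be able to reproduce.

**Proposition 4.4.** *There is a polynomially bounded integer $J$ with the following property. For every multiple $m$ of four above a polynomial bound, and every constant $\vartheta$, one can construct complex-valued quadratic forms $c_1,\dots,c_J$ in $(z_1,z_2,Y)\in\mathbb R^2\times\mathbb R^m$, with coefficients of modulus at most $\vartheta$, such that*

$$\Phi(z,Y)=z_1|Y|^4+\operatorname{Re}\Big(z\sum_{j=1}^Jc_j(z,Y)^2\Big)\tag{13}$$

*is hard on $\mathbb T\times\mathbb R^m$. The integer $J$ does not depend on $m$ or $\vartheta$.*

**Proof.** By Propositions 3.4 and 4.1, fix a hard polynomial $R$ of the form (6), with $N\ge M_0$. Write $m=4N+4M$ with $M\ge M_0$, and write $Y=(y,v)$ with $y=(y^1,y^2)\in(\mathbb C^N)^2$ and $v\in(\mathbb C^M)^2$. Introduce

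$$a=\tfrac12\big((1+z)y^1+i(1-z)y^2\big),\qquad b=-\tfrac12\big((1-z)y^1+i(1+z)y^2\big).$$

Then $a=e^{i\theta/2}\hat a$ and $b=-ie^{i\theta/2}\hat b$, where

$$\hat a=\cos\tfrac\theta2\,y^1+\sin\tfrac\theta2\,y^2,\qquad\hat b=-\sin\tfrac\theta2\,y^1+\cos\tfrac\theta2\,y^2 .$$

Thus $(a,b)$ are orthogonal coordinates for $y$, and the map $(z,y)\mapsto(-z,-y)$ interchanges them. Define $a',b',\hat a',\hat b'$ from $v$ in the same way. Put

$$\Gamma=|a|^2-|b|^2=z_1(|y^1|^2-|y^2|^2)+2z_2\langle y^1,y^2\rangle,\qquad k_\pm=\tfrac12\big(|y|^2\mp(\Gamma-z_1|y|^2)\big).$$

Let $H_1,H_2$ be the forms of Proposition 4.2 on $\mathbb C^N,\mathbb C^M$. For small $\eta$, and then small $t$, define

$$\begin{aligned}\Phi={}&t^4R(z,a/t,b/t)+|a'-k_+e_1|^2-|b'-k_-e_1|^2+z_1\big(2|y|^2|v|^2+|v|^4\big)\\&+\eta\big(H_1(\hat a)-H_1(\hat b)+H_2(\hat a')-H_2(\hat b')\big).\end{aligned}$$

Since $k_+^2-k_-^2=z_1|y|^4-|a|^4+|b|^4$, the part of degree four in $Y$ is $z_1|Y|^4$ plus the second line.

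*The function is hard.* Suppose its gradient is at most $\varepsilon=t^5$. The derivatives in $Y$ and $\theta$ give

$$|z_1||Y|^3\le O\big(\eta|Y|^3+(1+|Y|)^2\big),\qquad|z_2||Y|^4\le O\big(\eta|Y|^4+(1+|Y|)^3\big).$$

Hence $Y=O(1)$, and we may use $(\theta,a,b,a',b')$ as coordinates.

Under rotations of $a$, only $\eta H_1(\hat a)$ and the lower-order terms of $R$ vary. Therefore, for $a\ne0$,

$$\eta|a|^3\,|\nabla_SH_1(\hat a/|a|)|=O\big(t(t+|y|)^2\big),$$

and likewise for $b$. Applying this to the larger of the two, we see that the point decodes unless $y=O(t)$.

Assume that $y=O(t)$, so that $k_\pm=O(t^2)$. Rotations of $a'$ give $\eta|a'|^3|\nabla_SH_2|=O(t^2)$, and likewise for $b'$. So the point decodes unless $v=O(t^{1/2})$. In the remaining case, the equations for $a'$ and $b'$ read

$$a'-k_+e_1,\ \ b'-k_-e_1=O\big((t^2+|v|^2)|v|+\varepsilon\big).$$

They give $v=O(t^2)$, and then show that both differences are $O(t^4)$.

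All terms other than those containing $R$ or $H_1$ now contribute $O(t^5)$ to the derivatives in $a,b,\theta$. At the point $\xi=(a,b)/t$ we obtain

$$|\nabla_\xi R|\le C\eta|\xi|^3+O(t),\qquad|\partial_\theta R|\le C\eta|\xi|^4+O(t),$$

where $C$ depends only on $H_1$. Thus (9) holds.

*The function has the form (13).* We have $\Phi(-z,-Y)=-\Phi(z,Y)$. Its part of degree $j$ in $Y$ is a trigonometric polynomial in $\theta$, of degree at most two for $j=4$ and at most three for $j\le3$. By oddness, its frequencies have the parity of $5-j$, and so they do not exceed $5-j$. Multiplying terms by powers of $z_1^2+z_2^2$, we obtain

$$\Phi=z_1|Y|^4+z_1\Psi_1(z,Y)+z_2\Psi_2(z,Y),$$

where $\Psi_1,\Psi_2$ are rational quartic forms.

These forms are sums of products $QQ'$ of quadratic forms, each homogeneous in $z$ and in $Y$, and the number of products does not depend on $M$. To see this, note that apart from $|a'|^2-|b'|^2$ and $H_2$, only $z$, $y$ and four real coordinates of $v$ occur. The term $|a'|^2-|b'|^2$ gives two products. For each quadratic factor $Q$ of $H_2$, we have

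$$Q(\hat a')=Q^0+z_1Q^1+z_2Q^2,\qquad Q(\hat b')=Q^0-z_1Q^1-z_2Q^2$$

with quadratic forms $Q^l(v)$. So each of the $J_0$ products in $H_2$ gives four products.

The products free of $z$ carry the factor $\eta$. Replacing $\Phi$ by $s^4\Phi(z,Y/s)$ preserves hardness and multiplies every other product by a positive power of $s$. Take $\eta$ and $s$ to be squares of small rationals, and distribute these factors equally between $Q$ and $Q'$. The identities

$$z_1QQ'=\operatorname{Re}(zQQ'),\qquad z_2QQ'=\operatorname{Re}\big(z(-iQ)Q'\big),\qquad AB=\Big(\frac{A+B}2\Big)^2+\Big(\frac{i(A-B)}2\Big)^2$$

now give (13) with the required small coefficients. □

## 5. Eigenvectors of symmetric tensors of order three

Take $J$ from Proposition 4.4. Next choose an odd $q>J$ for which Corollary 4.3 applies, and finally a multiple $m\ge4q^2$ of four for which Proposition 4.4 applies. Our variables are

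$$(z,w,Y)\in\mathbb C\times\mathbb C^q\times\mathbb R^m .$$

The real dimension $n=2+2q+m$ is even.

Regarding $w$ as a real vector, write $K(w)=\langle w\otimes w,G(w\otimes w)\rangle$ with $G$ symmetric and rational. Put $C(w)=(\mathrm{Id}+\eta G/2)(w\otimes w)$, completed by zeros to a vector of $\mathbb R^m$. Then

$$h(w):=|C(w)|^2=|w|^4+\eta K(w)+\eta^2K'(w)$$

for a fixed quartic form $K'$. Choose successively small constants $\eta$, $\delta$, $\beta$, and set

$$f_0=\operatorname{Re}(\bar z\,w\cdot w)+\delta|Y|^2\operatorname{Re}w_0+\beta\langle Y,C(w)\rangle .$$

**Lemma 5.1.** *For every constant $r$ there is a constant $\varepsilon_0$ such that each unit $\varepsilon_0$-eigenvector of $f_0$ either decodes or satisfies $|w|+|Y|\le r$.*

**Proof.** At a unit $\varepsilon_0$-eigenvector, the $w$-equation gives $\delta|Y|^2=O(|w|+\varepsilon_0)$. So we may assume that $|w|$ is bounded below by a constant depending on $r$. Rescale to $|w|=1$. All variables and the multiplier $\lambda$ are then bounded by constants, and $1/2\le h\le2$.

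Put $\ell=\operatorname{Re}w_0$ and $\mu=\lambda-2\delta\ell$. Up to $O(\varepsilon_0)$, the equations for $z$ and $Y$ are

$$w\cdot w=\lambda z,\qquad\mu Y=\beta C(w).\tag{14}$$

In particular, $|\mu|$ and $|Y|$ are bounded below by constants. With $\varphi=\delta|Y|^2$ and $\tau=\beta^2/\mu$, the equation for $w$ becomes

$$2z\bar w+\varphi e_0+\tfrac\tau2\nabla h(w)=\lambda w .\tag{15}$$

Taking its scalar product with $w$ and using (14), we get

$$2\lambda|z|^2+(2\mu+\delta\ell)|Y|^2=\lambda .\tag{16}$$

We omit the errors $O(\varepsilon_0)$. This is legitimate because $\varepsilon_0$ is chosen last and we divide only by quantities bounded below by constants. In the rest of this proof, the implied constants do not depend on $\eta,\delta,\beta,r$.

*Case 1: $|\mu|\ge3\delta$.* Then $|\lambda|\ge\delta$, and $\tau,\varphi=O(\beta^2/\delta)$. By (15),

$$w=(2z/\lambda)\bar w+O(\beta^2/\delta^2).$$

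Hence $|2z/\lambda|$ is close to $1$, and $w$ is within $O(\beta^2/\delta^2)$ of $\mathcal T$. In particular, $|w\cdot w|$ is close to $1$. By (14), $\lambda^2$ is close to $2$, and so $\varphi/|\tau|=\delta h/|\mu|=O(\delta)$.

Let $\xi$ be a real skew-symmetric $q\times q$ matrix of norm at most one, or multiplication by $i$. Both $w$ and $z\bar w$ are orthogonal to $\xi w$. For $\xi=i$ this uses (14). Thus (15) gives $\langle\nabla h,\xi w\rangle=O(\delta)$, that is,

$$\langle\nabla K,\xi w\rangle=O(\eta+\delta/\eta).$$

These vector fields give all tangent directions of $\mathcal T$. Therefore the nearest point of $\mathcal T$ decodes, by Corollary 4.3.

*Case 2: $|\mu|<3\delta$.* Now $|\lambda|\le5\delta$ and $|Y|\ge\beta/(5\delta)$, so that $|\tau|\le2\beta|Y|\le10\varphi$.

We first show that $w\cdot w=O(\delta)$. If $|z|\le1$, this follows from (14). Otherwise, rewrite (16) as

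$$\lambda\big(2|z|^2+\tfrac12|Y|^2-1\big)=-\tfrac32\mu|Y|^2=O(\beta|Y|).$$

The bracket is at least $|z||Y|$, so $w\cdot w=\lambda z=O(\beta)$.

Write $w=u+iv$. Up to $O(\delta)$, the real vectors $u,v$ are orthogonal and have norm $2^{-1/2}$. Since $\nabla h=4w+O(\eta)$, equation (15) gives, with $\lambda'=\lambda-2\tau$,

$$(2z_1-\lambda')u+2z_2v=-\varphi e_0+O(\eta\varphi),\qquad2z_2u-(2z_1+\lambda')v=O(\eta\varphi).$$

The second relation implies $z_2=O(\eta\varphi)$. The first then implies $u=\pm e_0/\sqrt2+O(\eta)$. Thus $w$ is within $O(\eta)$ of $\mathcal Z$.

Take the scalar product of (15) with $\xi w$, where $\xi$ is real and skew-symmetric, has norm at most one, and satisfies $\xi e_0=0$. Only the term containing $\nabla h$ remains, so $\langle\nabla K,\xi w\rangle=O(\eta)$. The nearest point of $\mathcal Z$ decodes, again by Corollary 4.3. □

**Proposition 5.2.** *One can construct in polynomial time a rational cubic form, in an even number of variables, that is hard on the unit sphere.*

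**Proof.** Fix $f_0$. Choose successively small constants $r$ and $\vartheta$, the forms $c_j$ of Proposition 4.4, and a small $s\le r$. Put

$$c=\tfrac\delta2\big(|Y|^2,c_1(sz,Y),\dots,c_J(sz,Y),0,\dots,0\big)\in\mathbb C^q,$$

$$f=\operatorname{Re}(\bar z\,w\cdot w)+2\operatorname{Re}(w\cdot c)+\beta\langle Y,C(w)\rangle .$$

This is a cubic form. We take $\vartheta$ so small that $|\nabla(f-f_0)|\le\varepsilon_0/2$ on the unit sphere for every $s\le1$, where $\varepsilon_0$ is given by Lemma 5.1. We take $\varepsilon=s^5\le\varepsilon_0/2$.

By Lemma 5.1, it suffices to consider a unit $\varepsilon$-eigenvector with $|w|+|Y|\le r$. Rescale it to $|z|=1$, and put $\rho=s+|Y|=O(r)$. Up to and including (17), the implied constants depend only on $f_0$. We have

$$c=O(\rho^2),\qquad\nabla_Yc=O(\rho),\qquad\nabla_zc=O(\rho^2).$$

The radial equation for $z$ and the equation for $w$ give

$$\lambda=O(|w|^2+\rho^2|w|+\varepsilon),\qquad2z\bar w+2\bar c=\lambda w+O(\rho|w|+\varepsilon).$$

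For small $r$, it follows that

$$w=O(\rho^2),\qquad\lambda=O(\rho^4),\qquad w=-zc+O(\rho^3).$$

For $z\in\mathbb T$, the sum of the first two terms of $f$ is stationary in $w$ at $w=-zc$. Its value there is

$$-\operatorname{Re}(z\,c\cdot c)=-\tfrac{\delta^2}4\,s^4\,\Phi(z,Y/s).$$

At that point, its partial derivatives in $Y$ and $\theta$ are therefore those of the right-hand side. Moving $w$ by $O(\rho^3)$ changes them by $O(\rho^4)$ and $O(\rho^5)$, respectively. The remaining terms $\beta C(w)$ and $\lambda Y$ of the $Y$-equation are $O(\rho^4)$. Hence, at $\hat Y=Y/s$,

$$|\nabla_Y\Phi(z,\hat Y)|\le O(\rho)(1+|\hat Y|)^3,\qquad|\partial_\theta\Phi(z,\hat Y)|\le O(\rho)(1+|\hat Y|)^4 .\tag{17}$$

If $|\hat Y|\ge1$, then (13) and (17) give $z_1,z_2=O(r+\vartheta^2)$, contradicting $|z|=1$. Thus $|\hat Y|<1$ and $\rho\le2s$. By (17), the gradient of $\Phi$ at $(z,\hat Y)$ is $O(s)$. Since $s$ was chosen after $\Phi$, the point decodes. □

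**Theorem 5.3.** *Consider the problem EIG of finding an $\varepsilon$-eigenvector, for the Euclidean norm, of a rational symmetric tensor of order three and dimension $n$, with $\varepsilon$ given in binary. Under polynomial-time many-one reductions:*

(a) *EIG is complete for PPA ∩ PLS, and so is its restriction to even $n$;*

(b) *its restriction to odd $n$ is complete for CLS.*

**Proof.** (a): Hardness is Proposition 5.2. We prove the two memberships.

*Membership in PLS.* Let $\phi(x)=f(x)/|x|^3$. As states, take the points of $2^{-k}\mathbb Z^n$ with $\|x\|_\infty=1$. Near these points, the first two derivatives of $\phi$ are bounded by a constant $L\ge1$. If $x$ is not an $\varepsilon$-eigenvector, then $|\nabla\phi(x)|\ge\varepsilon/\sqrt n$, and a short gradient step decreases $\phi$ by at least an absolute multiple of $\varepsilon^2/(nL)$. Rescale the new point to the boundary of the cube, which does not change $\phi$, and round it to the grid. For a polynomially bounded $k$, the decrease survives both this rounding and the rounding of $\phi$ to $k$ binary places. Every local optimum of this search is thus an $\varepsilon$-eigenvector.

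*Membership in PPA.* Scale $f$ and $\varepsilon$ so that $\|\nabla f(x)\|_\infty\le\|x\|_\infty^2/4$. Let $\chi(x)$ be the projection of $4\|x\|_\infty-1$ onto $[0,1]$. On the boundary of $[-1,1]^{n+1}$, consider the even map

$$V(x,\lambda)=\lambda x-\chi(x)\nabla f(x).$$

Take the Freudenthal triangulation of mesh $2^{-k}$, whose simplices are chains obtained by raising each free coordinate once. It is centrally symmetric, and we identify antipodal simplices. Label a vertex by the least $i$ with $V_i>0$, or by $n+1$ if there is none. Join two $n$-simplices when they share a facet labelled $1,\dots,n$. Neighbors are computable in polynomial time, all degrees are at most two, and the nodes of degree one are exactly the fully labelled simplices.

On a fully labelled simplex, $V=O(2^{-k})$. On the face $\lambda=1$ we have $\|V\|_\infty\ge\frac34\|x\|_\infty$, so such a simplex lies near $x=0$, where $V=x$. There the labels cannot increase along a chain. The only fully labelled chain starts at $0$ and raises the coordinates in the order $n,\dots,1$. This is a known node of degree one. Any other lies on a face $\|x\|_\infty=1$, where $\chi=1$, and gives an $\varepsilon$-eigenvector.

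(b): We may assume that $n\ge3$. For odd $n$, the field $\nabla_Sf$ is covered by (P4). So the problem lies in PPAD ∩ PLS = CLS.

For hardness, apply Proposition 4.1 to the quadratic problem of (P3), now taking its approximate KKT-points as the solutions to be decoded. We obtain a hard polynomial

$$R(y)=|y|^4+p_3(y)+p_2(y)+p_1(y)$$

on $\mathbb R^N$, with $N$ even. Define on $\mathbb R\times\mathbb R^N$

$$f(t,y)=\tfrac23t^3+t|y|^2-\tfrac14P(t,y),\qquad P=sp_3(y)+s^2tp_2(y)+s^3t^2p_1(y).$$

At a unit $s^5$-eigenvector,

$$-4\big(t\nabla_yf-y\,\partial_tf\big)=4|y|^2y+t\nabla_yP-y\,\partial_tP=O(s^5).$$

Thus $|y|^3=O(s(s+|y|)^2)$, so $y=O(s)$. After a change of sign of $(t,y)$, we have $t=1+O(s^2)$. Dividing the displayed equation by $s^3$ gives $\nabla R(y/s)=O(s^2)$. For small $s$ the point decodes. □

**Remark 5.4.** (a) The field $\nabla_Sf$ is Lipschitz with a computable constant. Hence the lower bounds also apply to finding a point within distance $\varepsilon$ of an exact unit eigenvector.

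(b) Multiplying $f$ by a power of $|x|^2$ does not change it on the sphere. So the lower bounds pass from order three to every higher odd order.

(c) The binary encoding of $\varepsilon$ is essential. The descent used in the proof takes time polynomial in the input length, the norm of $f$ and $1/\varepsilon$.

## 6. Conclusions

Problem (1) has strong duality [9], and all its real eigenvalues can be obtained from semidefinite relaxations [5]. Nevertheless, one approximate solution of its KKT system can be computed in time polynomial in the input length and $\log(1/\varepsilon)$, for all tensors of order three, if and only if every problem in PPA ∩ PLS can be solved in polynomial time. For odd dimensions the same statement holds with CLS. These are worst-case results for the Euclidean norm on the whole space. The L-eigenvalue problems of [9] for other norms and cones are not classified here.
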